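# NEAREST IS BEST: THE EXACT FINAL-ITERATE PRECISION FLOOR OF STATELESS OPTIMIZERS UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When weights are stored on a grid of spacing $u$, sign descent has a known error floor of $\sqrt{\pi/8}\,u\sigma/L$ (Anonymous, 2026). That result concerns one optimizer, two rounding rules and a movement-weighted average of the iterates. We determine the floor of the *final iterate*, optimized over stateless update rules, rounding rules and schedules, as a function of the horizon $T$. Under Gaussian gradient noise and a mild cap on the steps, it is asymptotically $(u\sigma/L)\,\rho(TLu/\sigma)$ for an explicit function $\rho$. This curve starts at the full-precision error $\sigma^2/(L^2T)$ and ends at $(u\sigma/L)/\sqrt{8\log(TLu/\sigma)}$. The lower bound holds for every smooth one-dimensional objective and every initialization outside one short interval. On quadratics, annealed SGD with round-to-nearest attains it, including the constant. Sign descent and stochastically rounded SGD lose an unbounded factor. Within this class, matching the full-precision error takes $\log_2T+O(1)$ mantissa bits, twice what is needed to represent the answer.

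## 1 INTRODUCTION

An optimizer that keeps no master copy rounds its weights after every step. How accurate can the last stored weight be, and which combination of update rule and rounding rule gets there?

The sharpest answer so far is Theorem 6.3 of Anonymous (2026), a paper we call FD. Take a quadratic of curvature $L$, Gaussian gradient noise of size $\sigma$ and grid spacing $u$. FD show that sign descent, under round-to-nearest (RN) or stochastic rounding (SR), has movement-weighted mean squared error at least $C^\star u\sigma/L$ up to a boundary term. Here $C^\star=\sqrt{\pi/8}$, and the constant is attained. They leave open a tight final-iterate statement and a lower bound for SGD–RN. Their theorem also does not say whether another update or another rounding rule could do better.

**This paper.** We settle these questions for Gaussian noise and schedules fixed in advance. With $\xi\sim\mathcal N(0,1)$, define $D$, $\rho$ and $V_T$ by

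$$D(r)=r^2-\mathbb E\operatorname{dist}(r\xi,\mathbb Z)^2,\qquad \int_{\rho(\tau)}^\infty\frac{dr}{D(r)}=\tau,\qquad V_T=\frac{u\sigma}{L}\,\rho\Big(\frac{TLu}{\sigma}\Big).\tag{1}$$

**(1) One floor for all stateless optimizers (Section 5).** Let each step be any randomized, time-dependent function of the current gradient, subject to a cap on its variation. Then the final error is at least $(1-o(1))V_T$, except from an interval of initializations of length $O(\sqrt{V_T})$ (Theorem 5.1). The cap is necessary up to a factor $O(\log^{3/2}T)$ (Proposition 5.2).

**(2) SGD–RN attains it (Section 6).** An explicit schedule reaches $(1+o(1))V_T$ (Theorem 6.1). No SGD–RN schedule does better, however large its steps (Corollary 6.2).

**(3) Sign descent and SR are suboptimal (Section 6).** The constant $C^\star$ also governs the final iterate of sign descent, in every dimension. For SGD–SR the lower bound has constant $1/\sqrt{2\pi}$ (Proposition 6.5). Both exceed $V_T$ by a factor that diverges with $TLu/\sigma$.

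Table 1: **Precision floors under Gaussian noise.**

| Method | FD | This paper, final iterate |
|---|---|---|
| sign descent, RN or SR | $C^\star u\sigma/L$, weighted average | $\ge C^\star u\sigma/L$ |
| SGD–RN | $O(u\sigma/L)$, lower bound open | $(1+o(1))V_T$ at the best schedule |
| best capped stateless optimizer | $\ge u^2/4$ | $(1+o(1))V_T$ |

## 2 RELATED WORK

**Training with rounded weights.** Li et al. (2017), Ozkara et al. (2025) and Tang et al. (2026) prove convergence guarantees for quantized training. FD is the closest work, and we adopt its storage model. It analyzes SGD–RN for steps $\eta\ge u/\sigma$, where the noise makes rounding nearly unbiased (Sripad & Snyder, 1977). At long horizons our schedule ends well below that range. Xu et al. (2026) exhibit floors of order $u^2$ per coordinate for exact-gradient methods on a grid. Kim (2026) proves lower bounds for quantized gradients, and Wang & Mahoney (2026) prove matching bounds for rounded features. In those two models the stored weights are exact.

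**Estimation with finite memory.** A rounded weight is a finite-memory estimate of the optimum. This subject goes back to Roberts & Tooley (1970) and is surveyed by Berg et al. (2023); see also Dupač & Herkenrath (1984) on integer stochastic approximation. The $1/S$ risk of time-invariant $S$-state coin estimators (Leighton & Rivest, 1986) is the analogue of a floor linear in $u$.

Hellman (1974) showed that, given unlimited Gaussian samples, a machine can approach the quantization limit by reacting only to rare large observations. The advantage of RN below comes from his mechanism. Our contribution is its exact value at a finite horizon, with a matching converse.

Wu et al. (2026) achieve risk of order $1/T+1/S^2$ with time-varying transitions that read the state and use it as a modular counter. A floor like ours therefore needs a restriction on the update. We use the one that SGD and sign descent satisfy: the step depends on the weight only through the gradient.

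## 3 SETUP

**Stateless optimizers.** Let $f:\mathbb R\to\mathbb R$ have an $L$-Lipschitz derivative, and let $g_t=f'(x_t)+\sigma\xi_t$ with $\xi_t$ i.i.d. $\mathcal N(0,1)$. Put $\theta=Lu/\sigma$. A *stateless optimizer* is a sequence of measurable integer-valued functions $K_0,\dots,K_{T-1}$, run as

$$x_{t+1}=x_t-u\,K_t(g_t/\sigma,\omega_t).\tag{2}$$

The seeds $\omega_t$ are independent of each other and of the noise. The functions may depend on $T,L,\sigma,u$, and need not be monotone, symmetric or unbiased.

This covers $x_{t+1}=Q(x_t-\eta_t\varphi_t(g_t))$ for any deterministic schedule $\eta_t$, any nonlinearities $\varphi_t$, and any rounding $Q$ that commutes with shifts of the grid. Examples of $Q$ are RN away from ties, SR, biased SR and directed rounding. Writing $\lfloor y\rceil$ for the nearest integer, SGD–RN is $K_t(y)=\lfloor r_ty\rceil$ with $r_t=\eta_t\sigma/u$.

For $\epsilon\ge\theta$, the optimizer is *$\epsilon$-gentle* if

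$$|K_t(y,\omega)-K_t(y',\omega')|\le\frac\epsilon\theta\,(1+|y-y'|)\qquad\text{for all }t,y,y',\omega,\omega'.\tag{3}$$

If rounding errors are at most $u$, then SGD and clipped SGD are $\epsilon$-gentle when $\max(\eta_tL,2\theta)\le\epsilon$. Sign descent is $\epsilon$-gentle when $2L(\eta_t+u)/\sigma\le\epsilon$.

**Instances and risk.** Write $f_\mu(x)=\frac L2(x-\mu)^2$ and $e_t=x_t-\mu$. Our main lower bound holds even for the *capped risk* $\mathbb E\min\{e_T^2,\sigma^2/L^2\}$. Throughout, $T\ge3$. The *fine-grid limit* means that $L,\sigma$ are fixed, $T\to\infty$ and $\theta\log^2T\to0$. The product $\theta T$ may tend to $0$, to $\infty$, or to anything between.

**Floating-point storage.** In a binade $[W,2W)$, the numbers with $M$ mantissa bits form a lattice of spacing $u=W2^{-M}$. FD assume that the iterates stay in the binade, and we work on the whole lattice $x_0+u\mathbb Z$. The lattice and floating-point runs agree until an unrounded point leaves the binade. If that has probability $o(1/T)$, their capped risks differ by $o(\sigma^2/(L^2T))$, which is $o(V_T)$ by (4) below. Corollary 6.2(c) verifies this for our schedule when the run starts well inside the binade.

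## 4 THE ONE-STEP BOUND AND THE FLOOR CURVE

A step contracts the error through its covariance with the gradient noise, and inflates the error through its variance. The grid limits this trade.

**Lemma 4.1** (one-step optimality of RN)**.** *Let $K$ be an integer-valued, square-integrable random variable, jointly distributed with $\xi\sim\mathcal N(0,1)$. For every $r>0$,*

$$2r\,|\operatorname{Cov}(K,\xi)|-\operatorname{Var}K\le D(r),$$

*with equality for $K=\lfloor r\xi\rceil$.*

This suggests (1). If the dynamics were linear and the error had variance $r\,u\sigma/L$, one step could lower $r$ by at most $\theta D(r)$. The resulting differential equation is $\rho'=-D(\rho)$. Sections 5 and 6 show that the prediction is correct.

**Lemma 4.2** (the curve)**.**

*(a) $D$ is positive and increasing, $D(r)/r^2$ is nondecreasing, and $r^2-\frac14\le D(r)\le r^2$.*

*(b) $\rho$ is a decreasing bijection of $(0,\infty)$, and $\rho(\tau)\sqrt{8\log\tau}\to1$ as $\tau\to\infty$.*

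*(c) $\tau\rho(\tau)$ is nondecreasing, and $1/\tau\le\rho(\tau)\le1/\tau+1/2$.*

In particular,

$$\frac{\sigma^2}{L^2T}\le V_T\le\frac{\sigma^2}{L^2T}+\frac{u\sigma}{2L}.\tag{4}$$

Both lemmas are proved in Appendix A.

## 5 A FLOOR FOR EVERY GENTLE STATELESS OPTIMIZER

**Theorem 5.1** (final-iterate floor; any update, rounding and schedule)**.** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ with the following property. Suppose $\epsilon\ge\theta$ and $(\epsilon+1/T)\log T\le c_\delta$. Take any $\epsilon$-gentle stateless optimizer, any $f$ with $L$-Lipschitz derivative and any $\mu\in\mathbb R$. Then*

$$\mathbb E\min\{(x_T-\mu)^2,\ \sigma^2/L^2\}\ \ge\ (1-\delta)\,V_T$$

*for every $x_0\in\mathbb R$ outside one interval of length $C_\delta\sqrt{V_T}$.*

An exceptional interval of this order is unavoidable, because an optimizer that never moves is accurate when it starts at $\mu$. On $f_\mu$ the law of $e_T$ depends only on $e_0$. So for fixed $x_0$, the theorem bounds the error on every quadratic $f_\mu$ outside one short interval of optima.

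*Proof idea* (Appendix B). The linearization of Section 4 is not valid globally, since a nonlinear rule can act very differently at different distances from $\mu$. We linearize only the end of the run. For each time and position, we compute how much contraction remains available along the noiseless mean path. We stop the run when this forecast first drops below a large constant.

After that stopping time the iterate stays close to its mean path, so Lemma 4.1 controls its variance. The remaining contraction is also large enough to erase the advantage of starting from a known point. If the forecast is small already at time $0$, the optimizer barely contracts and succeeds only from a short interval. □

**Proposition 5.2** (the cap cannot be dropped)**.** *Fix $H>0$ and take the fine-grid limit with $\theta T\to\infty$. Some $O(\sqrt{\log T})$-gentle stateless optimizer has capped risk at most $(\frac12+o(1))V_T$ on $f_\mu$, for all $|e_0|\le H$.*

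The construction stores one extra mantissa bit as a displacement large enough to be read back from the next gradient (Appendix B.5).

## 6 EXACT CHARACTERIZATION FOR SGD–RN, AND WHAT IT IMPLIES FOR SIGN DESCENT

**Theorem 6.1** (SGD–RN attains the floor)**.** *There is an absolute $c>0$ such that the following holds. Let $\gamma\in(0,\frac12]$ and $\theta\le\epsilon\le c\gamma/\sqrt{\log T}$. Run SGD–RN on $f_\mu$ with*

$$\eta_t=\frac u\sigma\,\rho\big(\tau_0+(1-\gamma)\theta\,(t-\gamma T)_+\big),\qquad\text{where }\rho(\tau_0)=\epsilon/\theta.\tag{5}$$

*This optimizer is $\epsilon$-gentle, and for every $\mu$ and $x_0$,*

$$\mathbb E e_T^2\le(1-\gamma)^{-3}\,V_T+\exp(-\gamma\epsilon T/2)\,e_0^2.$$

The schedule holds $\eta_t=\epsilon/L$ for a fraction $\gamma$ of the run and then follows the floor curve. We call (5) with $\gamma=(\log T)^{-1/2}$ and $\epsilon=(\log T)^{-3/2}$ the *reference schedule*.

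**Corollary 6.2** (the exact floor)**.** *Fix $0<H<H'$. On $f_\mu$, the following hold in the fine-grid limit.*

*(a) If $(\log T)^{-3/2}\le\epsilon=o(1/\log T)$, then*

$$\inf_{\epsilon\text{-gentle stateless}}\ \sup_{|e_0|\le H}\ \mathbb Ee_T^2=(1+o(1))\,V_T.$$

*(b) For each fixed $e_0\ne0$, the infimum of $\mathbb Ee_T^2$ over all deterministic SGD–RN schedules $\eta_t\ge0$, with no cap, is $(1+o(1))V_T$.*

*(c) The reference schedule attains both values. If $|e_0|\le H$, it keeps $\max_t|e_t|<H'$ with probability $1-o(1/T)$.*

**Corollary 6.3** (the constant in the mantissa law)**.** *In Corollary 6.2(a) or (b), let $u=W2^{-M}$. The optimal error is within a constant factor of the full-precision error $\sigma^2/(L^2T)$ if and only if*

$$M\ge\log_2(TLW/\sigma)-O(1).$$

For the same target, the representation argument of FD (their Corollary 5.2) requires only $\frac12\log_2T-O(1)$ bits.

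**Corollary 6.4** (no stationary floor at scale $u\sigma/L$)**.** *There is an absolute $C$ such that SGD–RN on $f_\mu$, with a constant step $CLu^2/\sigma^2\le\eta\le1/(CL)$, satisfies $\limsup_t\mathbb Ee_t^2\le2\eta\sigma^2/L$.*

The smallest of these steps gives stationary error $O(u^2)$. Thus the stationary lower bound of order $u\sigma/L$, left open by FD, is false for Gaussian noise. SGD–RN is limited by the horizon, and $V_T$ gives that limit. Sign descent and SGD–SR, in contrast, have floors that no horizon removes.

**Proposition 6.5** (final iterate of sign descent and SGD–SR)**.** *Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient with $\nabla f(\mu)=0$. Let the noise be $\mathcal N(0,\sigma^2I)$, the rounding coordinatewise and the schedule $\eta_t\ge0$ deterministic.*

*(a) For sign descent, put $w_t=\eta_t$ under SR, and $w_t=u\lfloor\eta_t/u\rceil$ under RN with $\eta_t/u\notin\mathbb Z+\frac12$. If $w_t\le C^\star\sigma/L$ for all $t$, then*

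$$\mathbb E\|e_T\|^2\ge\min\{\|e_0\|^2,\ d\,C^\star u\sigma/L\}.$$

*(b) For SGD–SR with $\eta_t\le1/(2L)$, the same bound holds with $1/\sqrt{2\pi}$ in place of $C^\star$.*

Part (a) iterates the one-step estimate that FD sum over time. Its constant is sharp by their stationary calculation. With $\tau=\theta T\to\infty$, the two floors exceed $V_T$ by factors asymptotic to $\sqrt{\pi\log\tau}$ and $\sqrt{(4/\pi)\log\tau}$ per coordinate. The proofs for this section are in Appendix C.

## 7 DISCUSSION

Each move across a cell adds $u^2$ to the variance, whatever evidence prompted it. A good rule therefore moves only on the most informative gradients. Under Gaussian noise these are the largest ones, and the dead zone of RN selects exactly those. Sign descent ignores the size of the gradient, and SR sometimes moves on small gradients. A longer horizon lets RN wait for larger gradients, which yields the factor $1/\sqrt{\log\tau}$.

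**Limitations.** The advantage of RN relies on Gaussian tails and on a schedule tuned to $\sigma$. We make no claim about heavy-tailed noise or real networks. Theorem 5.1 is one-dimensional, its constants are not optimized, and it excludes momentum and error feedback. Its validity for caps between $1/\log T$ and $\sqrt{\log T}$ is open.

FD's weighted bound also allows history-dependent schedules, which we do not cover. No final-iterate floor of order $u\sigma/L$ holds for that whole class, since a schedule that sees $e_t$ can stop at the best grid point (their Remark 6.4).

## A PROOFS FOR SECTION 4

Throughout the appendices, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $C$ denotes absolute constants.

Let $\vartheta_r(x)=\sum_{j\in\mathbb Z}r^{-1}\phi((x+j)/r)$ be the density of $r\xi$ modulo $1$. With $\beta=\exp(-2\pi^2r^2)$, Poisson summation and the Jacobi triple product give

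$$\vartheta_r(x)=\sum_{k\in\mathbb Z}\beta^{k^2}\cos(2\pi kx)=\prod_{n\ge1}(1-\beta^{2n})\big(1+2\beta^{2n-1}\cos2\pi x+\beta^{4n-2}\big).$$

The product shows that $\vartheta_r$ is even and decreasing on $[0,\frac12]$. It also shows that $\vartheta_r(\frac12)=\prod_n(1-\beta^{2n})(1-\beta^{2n-1})^2$ increases with $r$, is at most $1$, and is at least $\frac12$ for $r\ge1$.

### A.1 Proof of Lemma 4.1

Replacing $K$ by $-K$ if needed, assume the covariance is nonnegative. With $c=\mathbb EK$,

$$r^2-2r\operatorname{Cov}(K,\xi)+\operatorname{Var}K=\mathbb E(K-r\xi-c)^2\ge\mathbb E\operatorname{dist}(r\xi+c,\mathbb Z)^2.$$

For $s\le\frac12$, the event $\operatorname{dist}(r\xi+c,\mathbb Z)\le s$ says that $r\xi$ modulo $1$ lies in an arc of length $2s$. By the shape of $\vartheta_r$, the most probable such arc is centered at $0$. So the right side is smallest at $c=0$, where it equals $r^2-D(r)$. For $K=\lfloor r\xi\rceil$ we have $c=0$ and equality throughout. □

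### A.2 Proof of Lemma 4.2

(a) The bounds on $D$ follow from $0\le\operatorname{dist}\le\frac12$. For real $y$,

$$y^2-\operatorname{dist}(y,\mathbb Z)^2=2y\lfloor y\rceil-\lfloor y\rceil^2=\sum_{j\ge0}(2|y|-2j-1)_+.$$

With $a_j=(j+\frac12)/r$, this gives

$$D(r)=4r\sum_{j\ge0}\mathbb E(\xi-a_j)_+,\qquad D'(r)=4\sum_{j\ge0}\phi(a_j)=2r\,\vartheta_r(\tfrac12).\tag{6}$$

Thus $D$ is positive and increasing. As a function of $r^2$ it is convex and vanishes at $0$, so $D(r)/r^2$ is nondecreasing.

(b) The Gaussian tail in (6) gives $\log D(r)\sim-1/(8r^2)$ as $r\to0$. The integral $I(r)=\int_r^\infty dr'/D(r')$ is finite by (a). For $r<1$ and $s>0$,

$$\frac{sr}{D((1+s)r)}\le I(r)\le\frac1{D(r)}+I(1).$$

Letting $r\to0$ and then $s\to0$ shows $\log I(r)\sim1/(8r^2)$. So $I$ is a decreasing bijection of $(0,\infty)$, and its inverse $\rho$ has the stated asymptotics.

(c) The function $J=1/\rho$ solves

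$$J'=G(J),\quad J(0)=0,\qquad\text{where }G(p)=p^2D(1/p),\quad G(0)=1.\tag{7}$$

By (a), $G$ is positive and nonincreasing, with $1-p^2/4\le G(p)\le1$. So $J$ is concave, and $\tau\rho(\tau)=\tau/J(\tau)$ is nondecreasing. Comparison of differential equations gives $2\tanh(\tau/2)\le J(\tau)\le\tau$. The bound $\coth x\le1+1/x$ finishes the proof. □

## B PROOFS FOR SECTION 5

We measure lengths in units of $u$. Then $g_t/\sigma=m(x_t)+\xi_t$ for a $\theta$-Lipschitz function $m$. The loss is capped at $\theta^{-2}$, and the target value is $V=\rho(\theta T)/\theta$. Put $B=\epsilon/\theta\ge1$ and $z_0=4\sqrt{\log T}$, so that

$$\Pr\big[\max\nolimits_{t<T}|\xi_t|>z_0\big]\le2T^{-7}.\tag{8}$$

### B.1 Gaussian smoothing of an arbitrary rule

Define

$$h_t(v)=\mathbb EK_t(v+\xi,\omega_t),\qquad s_t(v)=\operatorname{Var}K_t(v+\xi,\omega_t)+B^2/T^2.$$

**Lemma B.1** (slow variation)**.** *Let $z=C_0\sqrt{\log T}$ for a large absolute constant $C_0$. For every $t$ and $v$, the variable $K=K_t(v+\xi,\omega_t)$ satisfies $|K-h_t(v)|\le B(2+|\xi|)$, and*

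$$s_t(v)\le CB^2,\qquad|s_t'(v)|\le z\,s_t(v),\qquad\mathbb E(K-h_t(v))^4\le z^2B^2s_t(v).$$

*Proof.* Averaging (3) over $(y',\omega')$ gives the pointwise bound, and hence $s_t\le CB^2$. Differentiating the Gaussian density gives

$$h_t'(v)=\operatorname{Cov}(K,\xi),\qquad s_t'(v)=\mathbb E[(K-h_t(v))^2\xi].$$

By Cauchy–Schwarz, $\mathbb E[(2+|\xi|)^4;|\xi|>z_0]\le CT^{-2}$. Splitting at $|\xi|=z_0$ therefore yields

$$|s_t'|\le z_0\operatorname{Var}K+CB^2T^{-2},\qquad\mathbb E(K-h_t)^4\le B^2(2+z_0)^2\operatorname{Var}K+CB^4T^{-2}.$$

Both claims follow for large $C_0$. We also take $C_0\ge6$, so that $z\ge2+z_0$. □

**Conventions for B.1–B.4.** Fix $\gamma\in(0,\frac1{10}]$ and put

$$a=3\log(1/\gamma),\qquad R=\frac\gamma{\theta z}\le\frac1{3\theta}.$$

Constants $C_\gamma$ depend only on $\gamma$. The symbol $o(1)$ denotes a quantity that tends to $0$ with $\zeta=(\epsilon+1/T)\log T$, for fixed $\gamma$ and uniformly in everything else. All statements assume that $\zeta$ is small in terms of $\gamma$. The definitions and (4) give

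$$\frac{Bz}R=o(1),\qquad\frac B{\theta R^2}=o(1),\qquad\frac V{R^2}=o(1),\qquad\frac{B^2}T\le\epsilon^2V.\tag{9}$$

Next define

$$\psi(s)=\inf_{r>0}\frac{s+D(r)}{2r}.$$

This function is nondecreasing, and $\psi(\lambda s)\le\lambda\psi(s)$ for $\lambda\ge1$. Taking $r=\sqrt s$ gives $\psi(s)\le\sqrt s$. Also $\psi(s)\ge\frac12\min(s,\sqrt s)$: use $D\ge0$ for $r\le1$ and $D(r)\ge\frac34r^2$ for $r\ge1$. Lemma 4.1 gives $|h_t'|\le\psi(s_t)$.

Set

$$F_t(x)=x-h_t(m(x)),\qquad d_t(x)=s_t(m(x)),\qquad k_t(x)=\theta\,\psi(d_t(x)).$$

Here $F_t(x)$ is the mean of the next iterate, and $k_t(x)$ bounds the contraction available at $x$. The properties of $\psi$ and Lemma B.1 imply

$$|F_t'-1|\le k_t\le C\epsilon\ \text{ a.e.},\qquad d_t\le CB\,k_t/\theta,\tag{10}$$

$$\frac{d_t(x')}{d_t(x)},\ \frac{k_t(x')}{k_t(x)}\in[e^{-\gamma},e^\gamma]\qquad\text{whenever }|x'-x|\le R.\tag{11}$$

In particular, each $F_t$ is Lipschitz and increasing.

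### B.2 The forecast

The *mean path* from $x$ at time $t$ is given by $\bar x_t=x$ and $\bar x_{j+1}=F_j(\bar x_j)$. Along it we abbreviate $k_j=k_j(\bar x_j)$ and $d_j=d_j(\bar x_j)$. The *forecast* is $\Lambda_t(x)=\sum_{j=t}^{T-1}k_j$. It is a deterministic function, and

$$\Lambda_T=0,\qquad\Lambda_t(x)=k_t(x)+\Lambda_{t+1}(F_t(x)).\tag{12}$$

**Lemma B.2** (stability)**.** *Suppose $\Lambda_t(x)\le a$ and $|x'-x|\le e^{-2a}R$. Then $\Lambda_t(x')\le2\Lambda_t(x)$, and the mean paths from $x$ and $x'$ satisfy $|\bar x_T'-\bar x_T|\ge e^{-4a}|x'-x|$.*

*Proof.* Suppose the two paths are within $R$ at time $j$. By (10) and (11), that step multiplies their distance by a factor in $[1-2k_j,1+2k_j]\subset[e^{-4k_j},e^{2k_j}]$. Since $\sum k_j\le a$, induction keeps the distance at most $R$ throughout. The lower factors give the second claim, and (11) gives the first. □

### B.3 The final stretch

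**Lemma B.3.** *Start the optimizer at $x$ at time $t$, where $\Lambda_t(x)\le a$. Let $\ell=\mathbb E\min\{(x_T-\mu)^2,\theta^{-2}\}$.*

*(i) If $\ell<V$, then $|\bar x_T-\mu|\le C_\gamma\sqrt V$.*

*(ii) If $\Lambda_t(x)\ge a/3$, then $\ell\ge(1-C\gamma)V$.*

*Proof. Step 1 (a localized chain).* Let $\pi_j$ be the projection onto $[\bar x_j-R,\bar x_j+R]$. Using the same randomness as the true run, define $\tilde x_t=x$ and

$$\tilde x_{j+1}=\tilde x_j-K_j\big(m(\pi_j\tilde x_j)+\xi_j,\omega_j\big)=\tilde x_j-h_j(m(\pi_j\tilde x_j))-M_j.$$

The $M_j$ defined by this equation are martingale differences. By (11), the map $h_j\circ m\circ\pi_j$ is $e^\gamma k_j$-Lipschitz on $\mathbb R$. Writing $\mathbb E_j$ for expectation given the past, Lemma B.1 and (11) give

$$e^{-\gamma}d_j-B^2/T^2\le\mathbb E_jM_j^2\le2d_j,\qquad\mathbb E_jM_j^4\le2z^2B^2d_j.\tag{13}$$

Let $\Delta=\max_{t\le j\le T}|\tilde x_j-\bar x_j|$. On the event $\Delta\le R$, the localized chain equals the true run.

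*Step 2 (the chain stays near its mean path).* Put $\Sigma=\sum_{j=t}^{T-1}d_j$. By (9) and (10), $\Sigma\le CaB/\theta=o(1)R^2$. The discrete Gronwall inequality gives $\Delta\le e^{2a}\max_n|\sum_{j=t}^nM_j|$.

We use the Burkholder–Rosenthal inequality (Burkholder, 1973), which states that martingale differences satisfy

$$\mathbb E\max_n\Big|\sum_{j\le n}M_j\Big|^4\le C\,\mathbb E\Big(\sum_j\mathbb E_jM_j^2\Big)^2+C\sum_j\mathbb EM_j^4.$$

Together with Doob's $L^2$ inequality, (13) and (9), it gives

$$\mathbb E\Delta^2\le C_\gamma\Sigma,\qquad\mathbb E\Delta^4\le C_\gamma\Sigma(\Sigma+z^2B^2)=o(1)\,\Sigma R^2.$$

Hence $\Pr[\Delta>R]=o(1)$ and $\mathbb E[\Delta^2;\Delta>R]=o(1)\Sigma$.

If $|\bar x_T-\mu|>2R$, then $\ell\ge R^2\Pr[\Delta\le R]\ge V$, and both claims hold. So assume $|\bar x_T-\mu|\le2R$. On $\{\Delta\le R\}$ we have $|x_T-\mu|\le3R\le1/\theta$, so the cap is inactive. On $\{\Delta>R\}$ we have $|\tilde x_T-\mu|\le3\Delta$. Therefore

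$$\ell\ge\mathbb E(\tilde x_T-\mu)^2-o(1)\Sigma.\tag{14}$$

*Step 3 (variance).* If $\chi$ is $\lambda$-Lipschitz with $\lambda\le1$, comparing two independent copies of $X$ shows that $\operatorname{Var}(X-\chi(X))\ge(1-\lambda)^2\operatorname{Var}X$. With (13), this gives

$$\operatorname{Var}\tilde x_{j+1}\ge(1-2e^\gamma k_j)\operatorname{Var}\tilde x_j+e^{-\gamma}d_j-B^2/T^2.$$

Unrolling the recursion yields $\operatorname{Var}\tilde x_T\ge e^{-\gamma}S-B^2/T$, where

$$S=\sum_{j=t}^{T-1}d_j\prod_{i=j+1}^{T-1}(1-2e^\gamma k_i)\ \ge\ e^{-8a}\Sigma.$$

So (14) and (9) imply

$$\ell\ge(e^{-\gamma}-o(1))\,S-o(1)\,V.\tag{15}$$

Suppose $\ell<V$. Then (15) gives $S\le2V$, so $\Sigma\le C_\gamma V$. Now (14) gives $\mathbb E(\tilde x_T-\mu)^2\le2V$. Hence $|\bar x_T-\mu|\le\sqrt{2V}+(\mathbb E\Delta^2)^{1/2}\le C_\gamma\sqrt V$, which proves (i).

*Step 4 (comparison with the curve).* Suppose $\Lambda_t(x)\ge a/3$. Define $Y_t=V/\gamma$ and $Y_{j+1}=(1-2e^\gamma k_j)Y_j+d_j$. Then

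$$Y_T\le S+e^{-2a/3}V/\gamma=S+\gamma V.\tag{16}$$

Put $r_j=e^\gamma\theta Y_j$. By the definition of $\psi$,

$$2e^\gamma k_jY_j=2r_j\psi(d_j)\le d_j+D(r_j).$$

So $r_{j+1}\ge r_j-e^\gamma\theta D(r_j)$. Also $r_{j+1}\ge e^{-\gamma}r_j$, because $k_j=o(1)$. With $p_j=1/r_j$, $\kappa=e^{2\gamma}\theta$ and $G$ from (7), these two bounds give

$$p_{j+1}-p_j\le\kappa\,G(p_j)\le\kappa.$$

Consider the potential

$$P_j=\int_0^{(p_j-p_t-\kappa)_+}\frac{dp}{G(p)},\qquad P_t=0.$$

If $p_{j+1}\le p_j$, it does not increase. Otherwise the added range of integration has length at most $\kappa G(p_j)$. That range lies in $[0,p_j]$, where $G\ge G(p_j)$. In both cases $P_{j+1}\le P_j+\kappa$, so $P_T\le\kappa T$.

By (7), the inverse of $p\mapsto\int_0^pdp'/G(p')$ is $J$. Using Lemma 4.2(c) and $J(\theta T)=1/(\theta V)$,

$$p_T\le p_t+\kappa+J(\kappa T)\le p_t+\kappa+\frac{e^{2\gamma}}{\theta V}.$$

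Multiplying by $e^\gamma\theta V$ gives

$$V/Y_T\le\gamma+e^{3\gamma}\theta^2V+e^{3\gamma}\le1+C\gamma,$$

since $\theta^2V=o(1)$. By (16), $S\ge(1-C\gamma)V$, and (15) proves (ii). □

### B.4 Proof of Theorem 5.1

*Large initial forecast.* Suppose $\Lambda_0(x_0)>a$, and let

$$\nu=\min\{t:\Lambda_t(x_t)\le a\}.$$

This is a stopping time with $1\le\nu\le T$. Put $x'=F_{\nu-1}(x_{\nu-1})$. By (10) and (12), $\Lambda_\nu(x')>a-C\epsilon$.

If all $|\xi_t|\le z_0$, then Lemma B.1 and (9) give $|x_\nu-x'|\le Bz\le e^{-2a}R$. Lemma B.2, applied at $x=x_\nu$, then gives $\Lambda_\nu(x_\nu)\ge\frac12\Lambda_\nu(x')\ge a/3$.

By (8), the event $\{\Lambda_\nu(x_\nu)\ge a/3\}$ therefore has probability at least $1-2T^{-7}$. This event is determined at time $\nu$, so conditioning on it leaves the later noise unchanged. By the strong Markov property and Lemma B.3(ii), the capped risk is at least $(1-2T^{-7})(1-C\gamma)V$. Choose $\gamma$ with $C\gamma\le\delta/2$, and then $c_\delta$ small. The risk is then at least $(1-\delta)V$.

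*The exceptional set.* Call $x_0$ exceptional if its capped risk is below $(1-\delta)V$. We have just shown that such a point has $\Lambda_0(x_0)\le a$. By Lemma B.3(i), $|F(x_0)-\mu|\le C_\gamma\sqrt V$, where $F=F_{T-1}\circ\dots\circ F_0$.

With this $C_\gamma$, put $\lambda=3C_\gamma e^{4a}\sqrt V$. By (9), $\lambda\le e^{-2a}R$. Suppose $x_0$ and $x_0'\ge x_0+\lambda$ are both exceptional. Since $F$ is increasing, Lemma B.2 gives

$$F(x_0')-F(x_0)\ge F(x_0+\lambda)-F(x_0)\ge3C_\gamma\sqrt V.$$

This is impossible, because both values are within $C_\gamma\sqrt V$ of $\mu$. So the exceptional set has diameter at most $\lambda$. □

### B.5 Proof of Proposition 5.2

Let $x_t^\circ\in x_0+\frac12\mathbb Z$ be SGD–RN on the grid of half the spacing, run from $x_0$ with that grid's reference schedule. Put $e_t^\circ=x_t^\circ-\mu$ and $y_t^\circ=\theta e_t^\circ+\xi_t$. Its step is $\frac12\lfloor r_ty_t^\circ\rceil$, where $r_t\theta\le1$ for large $T$. By Theorem 6.1 and Lemma 4.2(b), $\mathbb E(e_T^\circ)^2\le(\frac12+o(1))V$.

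Suppose all $|\xi_t|\le z_0$. Since $|\lfloor y\rceil|\le2|y|$, the step has size at most $|y_t^\circ|/\theta$. If $\theta|e_t^\circ|>z_0$, the step points toward $\mu$ and has size at most $2|e_t^\circ|$, so the error does not grow. Otherwise $\theta|e_{t+1}^\circ|\le3z_0$. For large $T$, it follows that $\theta|e_t^\circ|\le3z_0$ and $|y_t^\circ|\le4z_0$ throughout.

Let $N$ be the least element of $\mathbb Z+\frac12$ above $8z_0/\theta$. On input $y$, our optimizer computes

$$j=\mathbf 1\{y>\theta N/2\},\qquad k=\tfrac12\lfloor r_t(y-\theta Nj)\rceil,\qquad j'=(j+2k)\bmod2.$$

It outputs $K_t=k+N(j-j')$, except that the last step is $K_{T-1}=k+Nj-j'/2$. These values are integers. Since $|K_t-r_ty/2|\le3N$ and $r_t\le N$, the optimizer is $6\theta N$-gentle, and $\theta N=O(\sqrt{\log T})$.

Let $j_t$ be the parity of $2(x_t^\circ-x_0)$. On the event above, induction shows for all $t<T$ that $x_t=x_t^\circ+Nj_t$ and that the decoded $j$ equals $j_t$. Hence $|x_T-x_T^\circ|\le\frac12$. By (8), the capped risk is at most

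$$\Big(\sqrt{\mathbb E(e_T^\circ)^2}+\tfrac12\Big)^2+2T^{-7}\theta^{-2}.$$

Lemma 4.2 gives $V\ge1/(C\theta\sqrt{\log T})\to\infty$ and $V\ge1/(\theta^2T)$. So this bound is at most $(\frac12+o(1))V$. □

## C PROOFS FOR SECTION 6

### C.1 One step of SGD–RN

We again take $u=1$. For $r>0$ put

$$h(v)=\mathbb E\lfloor r(v+\xi)\rceil,\qquad q(v)=\mathbb E\lfloor r(v+\xi)\rceil^2,\qquad b_r=h'(0),\qquad q_r=q(0).$$

The equality case of Lemma 4.1 reads $2rb_r-q_r=D(r)$.

**Lemma C.1.** *We have $b_r\le r$, and $b_r\ge r/2$ when $r\ge1$. There is an absolute $C_1$ such that, if $C_1\theta(r+1/r)\le\gamma\le\frac12$, one step of SGD–RN on $f_\mu$ satisfies*

$$\mathbb E[e_{t+1}^2\mid e_t]\le\big(1-2(1-\gamma)\theta b_r\big)\,e_t^2+q_r,$$

*and the coefficient of $e_t^2$ lies in $[0,1)$.*

*Proof.* At each point $a_j=(j+\frac12)/r$, $j\in\mathbb Z$, the function $\lfloor ry\rceil$ jumps by $1$ and its square jumps by $2ra_j$. Therefore

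$$h'(v)=\sum_j\phi(a_j-v)=r\,\vartheta_r(\tfrac12-rv),\qquad q'(v)=2r\sum_ja_j\phi(a_j-v)=2r\big(vh'(v)+h''(v)\big).$$

The first formula gives the bounds on $b_r$. It also shows that $h'$ is smallest at $0$. Since $h(0)=0$, we get $vh(v)\ge b_rv^2$.

Next we claim that

$$h'''(v)\le\sum_j(a_j-v)^2\phi(a_j-v)\le\Gamma h'(v),\qquad\Gamma=C(1+r^{-2}).$$

The first inequality follows by differentiation. For the second, consider two cases.

- If $r\ge1$, the sum divided by $r$ is a Riemann sum, of mesh at most $1$, of the integrable function $y^2\phi(y)$, which has bounded variation. So the sum is at most $Cr$, while $h'\ge r/2$.
- If $r<1$, relabel the points $a_j-v$ as $y_j=y_0+j/r$ with $|y_0|\le1/(2r)$. Then $y_j^2\le(|j|+1)^2/r^2$ and $y_j^2-y_0^2\ge|j|(|j|-1)$. So the sum is at most $Cr^{-2}\phi(y_0)\le Cr^{-2}h'(v)$.

Since $h$ is odd, $h(0)=h''(0)=0$. For $v\ge0$, integrating twice gives $h'(v)-h'(0)\le\Gamma\int_0^vh\le\Gamma vh(v)$. Also $\int_0^vyh'(y)\,dy\le vh(v)$. Integrating the formula for $q'$ yields

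$$q(v)\le q_r+2r(1+\Gamma)\,vh(v)\le q_r+2C_1(r+1/r)\,vh(v),$$

and by symmetry this holds for all $v$. Consequently

$$\mathbb E[e_{t+1}^2\mid e_t]=e_t^2-2e_th(\theta e_t)+q(\theta e_t)\le e_t^2-2(1-\gamma)\,e_th(\theta e_t)+q_r.$$

Now apply $e_th(\theta e_t)\ge\theta b_re_t^2$. Taking $C_1\ge1$ ensures $0<\theta b_r\le\theta r\le\frac12$. □

### C.2 Proof of Theorem 6.1 and Corollary 6.4

The values $r_t=\eta_t\sigma/u$ in (5) are at most $B=\epsilon/\theta$, and $B\ge1$. So (3) holds. By Lemma 4.2(b),

$$1/r_t\le1/\rho(\rho^{-1}(1)+T)\le C\sqrt{\log T}.$$

Thus $\theta(r_t+1/r_t)\le C\epsilon\sqrt{\log T}$, and Lemma C.1 applies at every step when $c$ is small.

Put $\alpha_t=1-2(1-\gamma)\theta b_{r_t}$ and $Y_t=r_t/((1-\gamma)\theta)$. Since $\rho'=-D(\rho)$ and $D$ is increasing, $r_t-r_{t+1}\le(1-\gamma)\theta D(r_t)$. Hence

$$\alpha_tY_t+q_{r_t}=Y_t-D(r_t)\le Y_{t+1},\qquad\text{so}\qquad\mathbb Ee_{t+1}^2-Y_{t+1}\le\alpha_t(\mathbb Ee_t^2-Y_t).$$

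At least $\gamma T$ steps have $r_t=B$, and for those steps $\alpha_t\le1-\epsilon/2$. Therefore $\mathbb Ee_T^2\le Y_T+\exp(-\gamma\epsilon T/2)e_0^2$. Finally, Lemma 4.2(c) gives

$$r_T\le\rho((1-\gamma)^2\theta T)\le(1-\gamma)^{-2}\rho(\theta T).$$

This proves the theorem.

In Corollary 6.4, the two conditions on $\eta$ say that $\theta/r$ and $\theta r$ are at most $1/C$. Apply Lemma C.1 with $\gamma=\frac12$. Since $D(r)\ge0$, we have $q_r\le2rb_r$, so $\limsup_t\mathbb Ee_t^2\le q_r/(\theta b_r)\le2r/\theta$. In the original units this is $2\eta\sigma^2/L$. □

### C.3 Proof of Corollaries 6.2 and 6.3

*Upper bounds.* For the reference schedule, the transient factor in Theorem 6.1 is $\exp(-T/(2\log^2T))=o(1/T)$. By (4), $\mathbb Ee_T^2\le(1+o(1))V_T$, uniformly over bounded $e_0$.

*Lower bound in (a).* By (4), $V_T\to0$. So for each fixed $\delta$, the exceptional interval of Theorem 5.1 eventually fails to cover $\{|e_0|\le H\}$.

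*Lower bound in (b).* Fix $\delta$ and put $\epsilon=c_\delta/(2\log T)$. First suppose that all $\eta_tL\le\epsilon$. Then Theorem 5.1 applies. The set of exceptional $e_0$ is symmetric about $0$ and its diameter tends to $0$, so it eventually excludes the given $e_0\ne0$.

Otherwise let $n$ be the last time with $\eta_nL>\epsilon$. The later steps, preceded by $n+1$ idle steps, form an $\epsilon$-gentle optimizer of length $T$. Given $x_n$, the point $x_{n+1}$ is within $u/2$ of a Gaussian variable with standard deviation at least $\epsilon\sigma/L$. By (4), it lands in that optimizer's exceptional interval with probability at most

$$\frac{C_\delta\sqrt{V_T}+u}{\epsilon\sigma/L}=O\big(\sqrt{\theta+1/T}\,\log T\big)=o(1).$$

So the risk is at least $(1-o(1))(1-\delta)V_T$, uniformly over schedules. Now let $\delta\to0$.

*Confinement in (c).* Put $v_0=LH/\sigma$, $v_1=LH'/\sigma$ and $\lambda=v_0/B$, where $B=\epsilon/\theta$ belongs to the reference schedule. Take $u=1$.

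Suppose $v=\theta e_t\ge v_0$. The observation $v+\xi_t$ has density $\exp(2vy)$ times larger at $y>0$ than at $-y$. The step $k=\lfloor r_ty\rceil$ satisfies $0\le\lambda k\le2vy$. By convexity in $\lambda k$,

$$\exp(2vy-\lambda k)+\exp(\lambda k)\le\exp(2vy)+1.$$

Integrating over $y>0$ gives $\mathbb E[\exp(\lambda e_{t+1})\mid e_t]\le\exp(\lambda e_t)$.

If instead $\theta e_t<v_0$, then $e_{t+1}\le v_0/\theta+B|\xi_t|+\frac12$. The same conditional expectation is then at most $C'\exp(v_0^2/\epsilon)$, where $C'$ depends only on $v_0$.

Combining the two cases, $\mathbb E\exp(\lambda e_t)\le(1+C'T)\exp(v_0^2/\epsilon)$. Markov's inequality, symmetry and a union bound give

$$\Pr[\max\nolimits_t\theta|e_t|\ge v_1]=O(T^2)\exp\big(-v_0(v_1-v_0)\log^{3/2}T\big)=o(1/T).$$

*Mantissa law.* The ratio of $V_T$ to $\sigma^2/(L^2T)$ is $\tau\rho(\tau)$, with $\tau=TLW2^{-M}/\sigma$. By Lemma 4.2, this ratio stays bounded exactly when $\tau$ does. □

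### C.4 Proof of Proposition 6.5

Let $Z=x_{t+1}-x_t$. Its coordinates lie in $u\mathbb Z$, so $Z_i^2\ge u|Z_i|$.

For sign descent,

$$\mathbb E[Z_i\mid x_t]=-w_t\big(2\Phi(\partial_if(x_t)/\sigma)-1\big),\qquad\mathbb E|Z_i|=w_t.$$

We have $|2\Phi(y)-1|\le\sqrt{2/\pi}\,|y|$ and $\|\nabla f(x_t)\|\le L\|e_t\|$. So Cauchy–Schwarz gives

$$\mathbb E\|e_{t+1}\|^2\ge(1-\lambda_t)\,\mathbb E\|e_t\|^2+\lambda_t\,\frac{dC^\star u\sigma}L,\qquad\lambda_t=\frac{w_tL}{C^\star\sigma}\in[0,1].$$

Induction on $t$ proves (a).

For SGD–SR, $\mathbb E[Z\mid x_t]=-\eta_t\nabla f(x_t)$ and $\mathbb E|Z_i|=\eta_t\mathbb E|g_{t,i}|\ge\eta_t\sigma\sqrt{2/\pi}$. The same recursion therefore holds with $\lambda_t=2\eta_tL$ and with $1/\sqrt{2\pi}$ in place of $C^\star$. This proves (b). □
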